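\documentclass[manuscript,nonacm]{acmart}

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\V}[1]{\mathbb{V}\left[#1\right]}
\newcommand{\Cov}[2]{\operatorname{Cov}\left[#1,#2\right]}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Short Proof of the Selection Criterion for Differential Feature Under-reporting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Administrative records often show a zero where an event went unrecorded, and this happens more often in some groups than in others. For linear regression with Gaussian features, Akpinar, Lipton and Chouldechova determined when the group with less complete records is over-selected at high thresholds and when it is under-selected. Their proof inverts the covariance matrix of the observed features and carries the resulting coefficients through a variance comparison. In this work, we replace that computation with a single orthogonalization step. The fitted model is described by one ratio of second moments, and the criterion follows from one variance identity. We obtain the same constant and the same range of thresholds, without matrix inversion or differentiation, and without assuming that the fully observed features are uncorrelated.
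\end{abstract}

\maketitle

\section{Introduction}

Public agencies use risk scores to decide which cases receive attention. The records behind these scores are uneven. A county may see the hospital visits of a publicly insured resident, while the visits of a privately insured resident appear in its database as a count of zero. Since nothing marks this zero as false, it enters both the training of the model and the resident's own score.

Akpinar, Lipton and Chouldechova \cite{alc} call this \emph{differential feature under-reporting} and analyze its effect on selection rates. Their central theoretical result \cite[Corollary~7]{alc} states that, at high thresholds, the direction of the disparity is decided by comparing a covariance-weighted sum of the true coefficients with an explicit constant. The derivation takes several pages of matrix and scalar algebra.

We give a short, self-contained proof. First, we observe that under-reporting multiplies the best linear prediction of a feature by the reporting rate. This lets us write down the fitted model after one orthogonalization (Proposition~\ref{prop:fit}). We then compare two Gaussian tails (Lemma~\ref{lem:tails}). Lastly, one variance identity gives the criterion, together with its constant in a form that is visibly positive (Theorem~\ref{thm:main}). The attenuation and weight-shifting results of \cite{alc} follow by inspection. The whole argument is in Appendix~\ref{app:proofs}.

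\section{Background and related work}

\paragraph{Under-reporting and selection rates}
The model, the criterion, its constant and the threshold turning point are due to Akpinar et al.\ \cite{alc}, whose setting is related to the study of additive feature noise by Khani and Liang \cite{khani}. We know of no other proof of the criterion. Table~\ref{tab:compare} compares their argument with ours. We keep their idea of comparing the two components of a Gaussian mixture. The simplification lies in fitting the model and in evaluating the variance comparison, which account for most of the original proof.

\begin{table}[h]
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{3cm}|p{5.6cm}|p{4.6cm}|}
\hline
\textbf{Step} & \textbf{Akpinar et al.\ \cite{alc}} & \textbf{This work}\\
\hline
Fitted model & Block inverse, Schur complement and rank-one inverse formula & One orthogonalization\\
\hline
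Sign of $\hat\beta_1$ & Simplification of a formula in the correlations & Read off from $(q-p)/(q-mp)$, where $0\le p<q$\\
\hline
Selection rates & Comparison of two Gaussian tails & The same comparison\\
\hline
Variance comparison & Substitution of all $d$ coefficients and a chain of equivalent inequalities & Equation~\eqref{eq:gap}\\
\hline
\end{tabular}
\caption{Steps in the two proofs of the selection criterion.}
\label{tab:compare}
\end{table}

\paragraph{Partialling out and measurement error}
Orthogonalizing one regressor against the others is the classical device of Frisch and Waugh \cite{fw} and Lovell \cite{lovell}. For additive measurement error, it is well known that the coefficient of a single mismeasured regressor is attenuated and that weight moves to correlated regressors \cite{levi,garber,abel}. We apply the same device directly to the under-reported feature and prove the instance we need.

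\paragraph{Zero imputation and regularization}
Setting features to zero at random acts on least squares as a ridge penalty. Wager et al.\ \cite{wager} study this for dropout, Zhou et al.\ \cite[Theorem~4.1]{zhou} for under-reporting, and Ayme et al.\ \cite[Proposition~3.1]{ayme} for zero imputation. These results do not concern selection rates, but they offer another way to reach the fitted coefficients: rescale the feature, derive the penalized risk, and solve the penalized problem. The last step still calls for a matrix inverse or for partialling out. Our proof shows that partialling out suffices without the preceding reduction.

\section{Problem setup}
\label{sec:setup}

\paragraph{Setting}
Let $Z\in\R^d$ be a random feature vector with mean $\mu$ and positive definite covariance matrix. The outcome is
\[
Y=W+\beta_1Z_1,\qquad W=\alpha+\sum_{j=2}^d\beta_jZ_j,\qquad \beta_1\neq0 .
\]
Each individual has a group $G\in\{0,1\}$, where both groups have positive probability, and a reporting indicator $\xi\in\{0,1\}$. The pair $(G,\xi)$ is independent of $Z$, which is the case $Z\perp G$ of \cite{alc}. We write $m^g=P(\xi=1\mid G=g)$ and $m=\E{\xi}$, and assume $m>0$. The observed vector is $X=(\xi Z_1,Z_2,\ldots,Z_d)$.

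The score $\hat Y=\hat\alpha+\hat\beta^TX$ is the population least squares fit. In other words, it is the orthogonal projection of $Y$ onto the affine functions of $X$ under the inner product $\langle U,U'\rangle=\E{UU'}$.

\paragraph{The predictable part of the first feature}
Let $\cH$ be the space of affine functions of $Z_2,\ldots,Z_d$, and let
\[
L=\gamma_0+\sum_{k=2}^d\gamma_kZ_k
\]
be the projection of $Z_1$ onto $\cH$. Put $v=\V{Z_1}$ and $S^2=\V{L}/v$. The residual $Z_1-L$ is orthogonal to $1$ and to $L$, so $\E{L}=\mu_1$ and
\begin{equation}
\label{eq:moments}
\Cov{Z_1}{L}=vS^2,\qquad
p:=\E{L^2}=\E{Z_1L}=\mu_1^2+vS^2,\qquad
q:=\E{Z_1^2}=\mu_1^2+v .
\end{equation}
Positive definiteness gives $q-p=\E{(Z_1-L)^2}>0$. If $Z_2,\ldots,Z_d$ are uncorrelated, as is assumed in \cite{alc}, then $\gamma_k=\Cov{Z_1}{Z_k}/\V{Z_k}$. In that case $S^2$ is the sum of squared correlations $\sum_{k=2}^d\rho(Z_1,Z_k)^2$ used there.

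\paragraph{Selection rates}
An individual is selected when $\hat Y\ge t$. When comparing groups, we label them so that $m^0<m^1$. Thus group $0$ has more under-reporting.

\begin{definition}[Over- and under-selection]
Let
\[
\delta(t)=P(\hat Y\ge t\mid G=0)-P(\hat Y\ge t\mid G=1).
\]
Group $0$ is \emph{over-selected} at $t$ if $\delta(t)>0$, and \emph{under-selected} at $t$ if $\delta(t)<0$.
\end{definition}

This is Definition~2 of \cite{alc}, indexed by the score threshold instead of the overall share selected.

\section{Under-reported regression as a projection}
\label{sec:fit}

In this section, we describe the fitted model. No Gaussian assumption is needed.

\paragraph{The fitted model}
Because $\xi$ is independent of $Z$, the projection of $X_1=\xi Z_1$ onto $\cH$ is $mL$. The only direction that the recorded feature adds to $\cH$ is therefore $X_1-mL$, and there is just one coefficient to find.

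\begin{proposition}[Fitted model]
\label{prop:fit}
The least squares score is
\begin{equation}
\label{eq:fit}
\hat Y=W+\beta_1\bigl(L+\lambda(X_1-mL)\bigr),
\qquad\text{where}\quad
\lambda=\frac{q-p}{q-mp}\in(0,1].
\end{equation}
\end{proposition}

\paragraph{Attenuation and shifting weight}
Collecting terms in Equation~\eqref{eq:fit} gives the individual coefficients.

\begin{corollary}[Properties of $\hat\beta$]
\label{cor:coef}
Fix $\alpha$, $\beta$ and the distribution of $Z$.
\begin{enumerate}
\item \textbf{Attenuation:} $\hat\beta_1=\lambda\beta_1$ has the sign of $\beta_1$, and $|\hat\beta_1|\le|\beta_1|$. Lowering either reporting rate $m^g$ strictly lowers $|\hat\beta_1|$ if $p>0$. If $p=0$, then $\hat\beta_1=\beta_1$.
\item \textbf{Shifting weight:} For $k\ge2$, we have $\hat\beta_k=\beta_k+(1-m\lambda)\beta_1\gamma_k$. Lowering either reporting rate strictly raises $\hat\beta_k$ if $\beta_1\gamma_k>0$ and strictly lowers it if $\beta_1\gamma_k<0$. If $\gamma_k=0$, then $\hat\beta_k=\beta_k$.
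\end{enumerate}
\end{corollary}

For uncorrelated $Z_2,\ldots,Z_d$, the coefficient $\gamma_k$ has the sign of $\Cov{Z_1}{Z_k}$, and we recover Lemma~3 and Propositions~4 and~5 of \cite{alc}. (The condition $\rho(Z_1,Z_k)>0$ printed in their Proposition~5(1) should read $\rho(Z_1,Z_k)\ne0$.)

\paragraph{Take-away}
The fitted model is the true model with $Z_1$ replaced by $(1-m\lambda)L+\lambda X_1$. As reporting deteriorates, this substitute leans more heavily on what the other features say about $Z_1$.

\section{Direction of the selection rate disparity}
\label{sec:selection}

\paragraph{Comparing two Gaussian scores}
An individual's score is $A$ when the first feature is lost and $B$ when it is recorded, where
\[
A=\hat\alpha+\sum_{j=2}^d\hat\beta_jZ_j,\qquad B=A+\hat\beta_1Z_1 .
\]
The groups differ only in how often they receive each of these. Let $s_A$ and $s_B$ be the two standard deviations. When they differ, define the \emph{turning point}
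\[
T=\frac{s_A\E{B}-s_B\E{A}}{s_A-s_B}=\E{A}+\frac{s_A}{s_A-s_B}\,\hat\beta_1\mu_1 .
\]

\begin{lemma}[Tail comparison]
\label{lem:tails}
Let $Z$ be Gaussian, and let $\hat\alpha,\hat\beta$ be any coefficients with $\hat\beta_1\ne0$. If $s_A\ne s_B$, then $\delta(t)$ has the sign of $(s_A-s_B)(t-T)$ for every $t\ne T$. If $s_A=s_B$, then $\delta(t)$ has the sign of $-\hat\beta_1\mu_1$ for every $t$.
\end{lemma}

The first assertion is the content of Propositions~6 and~B.2 of \cite{alc}, with the same $T$. Our proof includes the case $s_A=0$, which can occur even when all true coefficients are nonzero.

\paragraph{The selection criterion}
Proposition~\ref{prop:fit} tells us which of $A$ and $B$ has the larger variance, and this gives the main result.

\begin{theorem}[Selection criterion]
\label{thm:main}
Let $Z$ be Gaussian and $m^0<m^1$. Set
\[
K=\frac1{\beta_1}\sum_{j=2}^d\beta_j\Cov{Z_1}{Z_j},
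\qquad
c=v\left(\frac{\lambda}{2}+(1-m\lambda)S^2\right).
\]
The constant $c$ is positive and depends only on $\E{Z_1}$, $\V{Z_1}$, $\E{\xi}$ and $S^2$. If $K\ne-c$, then $T$ is defined, and at every threshold $t>T$, group $0$ is
\begin{itemize}
\item \textbf{Case 1:} over-selected if $K<-c$,
\item \textbf{Case 2:} under-selected if $K>-c$.
\end{itemize}
At every $t<T$, the two conclusions are exchanged. If $K=-c$, then $\delta(t)$ has the sign of $-\beta_1\mu_1$ at every threshold.
\end{theorem}

For uncorrelated $Z_2,\ldots,Z_d$, Cases~1 and~2 are Corollary~7 of \cite{alc}. Appendix~\ref{app:constant} confirms that $c$ equals the constant found in their proof.

As an illustration, take two standard Gaussian features with correlation $1/2$, and let $m=1/2$ and $\beta_1=1$. Then $q=1$ and $p=1/4$, so $\lambda=6/7$ and $c=4/7$. Since $K=\beta_2/2$, Case~1 holds exactly when $\beta_2<-8/7$. The degenerate case $s_A=0$ arises at $\beta_2=-2/7$.

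\section{Discussion}

The selection criterion rests on two facts. An independent reporting indicator scales the projection of a feature by $m$, and two Gaussian distribution functions with different variances cross once. Working with the projection $L$ as a whole avoids the individual regression coefficients, which is why correlations among the fully observed features play no role in the proof.

The argument also explains the constant. The term $v\lambda/2$ comes from the variance that the recorded feature adds to the score. The term $(1-m\lambda)vS^2$ comes from its covariance with the weight that the model has moved to other features. Neither term is negative, so both favor under-selection of the under-reported group at high thresholds. Over-selection requires $K$ to be negative enough to outweigh their sum.

Like the original result, Theorem~\ref{thm:main} concerns one under-reported feature and Gaussian features with the same distribution in both groups. The mitigation methods and experiments of \cite{alc} are separate contributions, which we have not revisited.

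\appendix

\section{Summary of assumptions}

All statements assume that $(G,\xi)$ is independent of $Z$ and that $Z$ has a positive definite covariance matrix. None assumes that $Z_2,\ldots,Z_d$ are uncorrelated. The other assumptions are used as follows.

\begin{center}
\small
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Result} & \textbf{Linear outcome, least squares fit} & \textbf{Gaussian $Z$} & $m^0<m^1$\\
\hline
Proposition~\ref{prop:fit}, Corollary~\ref{cor:coef} & x & & \\
\hline
Lemma~\ref{lem:tails} & & x & x\\
\hline
Theorem~\ref{thm:main} & x & x & x\\
\hline
\end{tabular}
\end{center}

\section{Connection between Theorem~\ref{thm:main} and the original constant}
\label{app:constant}

This comparison is not used in the proofs. By Equation~\eqref{eq:moments} and the definition of $\lambda$,
\[
q-p=v(1-S^2),\qquad q-mp=mv(1-S^2)+(1-m)q,\qquad 1-m\lambda=\frac{(1-m)q}{q-mp}.
\]
Substituting these into the definition of $c$ gives
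\[
c=\frac{v^2(1-S^2)+2(1-m)\,q\,vS^2}{2mv(1-S^2)+2(1-m)\,q},
\]
which is the fraction that ends the proof of Corollary~7 in \cite{alc}.

\section{Proofs}
\label{app:proofs}

The proofs use only the definitions above and Equation~\eqref{eq:moments}. Corollary~\ref{cor:coef} is not needed for Theorem~\ref{thm:main}.

\paragraph{Proposition~\ref{prop:fit}}
Let $D=\xi Z_1-mL$. Since $\xi$ is independent of $Z$ and $\xi^2=\xi$, we have
\begin{align*}
\E{Dh}&=m\,\E{(Z_1-L)h}=0\quad\text{for all }h\in\cH,\\
\E{DZ_1}&=m(q-p),\\
\E{D^2}&=mq-2m^2p+m^2p=m(q-mp).
\end{align*}
Here $0<q-p\le q-mp$, so $D\neq0$ and $\lambda=\E{DZ_1}/\E{D^2}\in(0,1]$. By the first line, the affine functions of $X$ form the orthogonal sum $\cH\oplus\R D$. The projection of $Z_1$ onto this sum is $L+\lambda D$, and $W\in\cH$ is its own projection. Hence $Y=W+\beta_1Z_1$ projects to $W+\beta_1(L+\lambda D)$. The coefficients $\hat\alpha,\hat\beta$ are unique, because $1,Z_2,\ldots,Z_d$ are linearly independent and $X_1\notin\cH$. \qed

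\paragraph{Corollary~\ref{cor:coef}}
The two formulas are the coefficients of $X_1$ and $Z_k$ in Equation~\eqref{eq:fit}. Lowering either $m^g$ lowers $m$. This strictly lowers $\lambda=(q-p)/(q-mp)$ if $p>0$, and leaves $\lambda=1$ if $p=0$. In both cases $1-m\lambda$ strictly rises. \qed

\paragraph{Lemma~\ref{lem:tails}}
By independence, $P(\hat Y\ge t\mid G=g)=(1-m^g)P(A\ge t)+m^gP(B\ge t)$. Therefore
\[
\delta(t)=(m^1-m^0)\bigl(P(A\ge t)-P(B\ge t)\bigr).
\]
Both $A$ and $B$ are Gaussian, and $s_B>0$ because $\hat\beta_1\ne0$ and the covariance matrix is positive definite. Suppose that $s_A>0$. The standard normal distribution function is strictly increasing, so $\delta(t)$ has the sign of
\[
\frac{\E{A}-t}{s_A}-\frac{\E{B}-t}{s_B}.
\]
This equals $(s_A-s_B)(t-T)/(s_As_B)$ if $s_A\ne s_B$, and $-\hat\beta_1\mu_1/s_B$ if $s_A=s_B$.

If $s_A=0$, then $A=T$ almost surely, while $0<P(B\ge t)<1$. Thus $\delta(t)$ is negative for $t>T$ and positive for $t<T$, as claimed. \qed

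\paragraph{Theorem~\ref{thm:main}}
Since $0<\lambda\le1$ and $m\le1$, we have $c\ge v\lambda/2>0$. By Equation~\eqref{eq:moments}, $\lambda$ and $c$ are functions of $\mu_1$, $v$, $m$ and $S^2$.

Proposition~\ref{prop:fit} gives $A=W+\beta_1(1-m\lambda)L$ and $B=A+\beta_1\lambda Z_1$. Using $\Cov{Z_1}{W}=\beta_1K$ and $\Cov{Z_1}{L}=vS^2$, we obtain
\begin{equation}
\label{eq:gap}
\begin{split}
s_B^2-s_A^2&=2\beta_1\lambda\Cov{Z_1}{A}+\beta_1^2\lambda^2v\\
&=2\beta_1^2\lambda\left(K+(1-m\lambda)vS^2+\frac{\lambda v}{2}\right)
=2\beta_1^2\lambda\,(K+c).
\end{split}
\end{equation}
So $s_A-s_B$ has the sign of $-(K+c)$, and $\hat\beta_1=\lambda\beta_1$ has the sign of $\beta_1$. Lemma~\ref{lem:tails} now gives every case. \qed

\end{document}
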